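# BINARY CONCEPTS NEED AT MOST TWO DIMENSIONS: WHAT THE MINIMAL CHANGE PRINCIPLE RECOVERS

Claude

*Autonomous unpublished manuscript*

| True concept on $\mathbb R^{20}$ | Minimal dimension |
|---|---|
| $\mathcal N(0,I)$ when off, $\mathcal N(0,2I)$ when on | 1 |
| $\mathcal N(0,I)$ when off, $\mathcal N(0,\mathrm{diag}(2,\dots,2,\frac12))$ when on | 2 |
| Any two distinct positive analytic densities | 1 or 2 |
| Six label values with generic smooth densities | 5 |

Table 1: The smallest concept dimension with which a smooth injective generator reproduces the data exactly.

## ABSTRACT

Compositional image generators assign a block of latent variables to each attribute label. The minimal change principle makes each block as small as the data allow, in the hope of recovering the dimension of the underlying concept. We determine which dimension it selects. Let $r$ be the rank of the concept's log-likelihood ratios, assumed analytic or generic. The minimal dimension is exactly $r$ when $r\ge2$, and is one or two when $r=1$. Every such binary concept can therefore be replaced by one of dimension at most two, without changing the image distribution for any label combination, seen or unseen. For generic binary concepts we give a necessary and sufficient condition for dimension one, and show that minimal models identify the true concept only if it was one-dimensional to begin with. The main tool is a geometric theorem: a foliation of codimension at least two on a connected domain has a single chart that carries all of a given smooth probability measure and turns it into a product.

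## 1 INTRODUCTION

A beard varies in length, colour and shape, but a dataset records it with one bit. Anonymous (n.d.), whose paper we call LIC, models such a concept as a latent vector whose distribution is switched by the bit. LIC proposes a *minimal change principle*: each concept should have the smallest dimension that still explains the images. Its implementation starts with twenty coordinates per concept and prunes them with a sparse mask, expecting complex concepts to keep more coordinates than simple ones. Its identifiability theorem, however, assumes that every concept has dimension one. This leaves a basic question: *for a multi-dimensional concept, which dimension does the principle select, and which variable does it return?*

Near a regular point the answer is easy, since the likelihood ratio is a sufficient statistic and can serve as a coordinate. A generative model needs much more. It needs one smooth injective generator on a Euclidean space, with all remaining coordinates independent of the concept. The level sets of the likelihood ratio may split, merge and change topology, and one coordinate is insufficient even for some Gaussian concepts. One might expect the number of extra coordinates to grow with the complexity of these level sets. We show that one extra coordinate always suffices, and that none is needed once the likelihood ratios have rank at least two.

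Our contributions are as follows.

- (i) We show that the minimal dimension lies between $r$ and $\max(r,2)$, for any true dimension and any finite number of label values (Theorem 1).
- (ii) We decide between dimensions one and two for generic binary concepts, with a closed form for all Gaussian ones (Theorem 2 and Corollary 1).
- (iii) We characterize when minimal models identify such a concept (Theorem 3).
- (iv) We prove the geometric theorem behind these results (Theorem 4), and show by examples why the hypotheses matter (Section 4).

## 2 RELATED WORK

**Identifiability under Minimal Change.** Kong et al. (2022) and Xie et al. (2023) identify $d$ changing coordinates from $2d+1$ domains. Li et al. (2023) identify their span from $d+1$ domains under a full-rank condition. Acartürk et al. (2026) identify an intervened block of known size when the score differences have full rank almost everywhere. A binary label gives rank one, so these results do not cover multi-dimensional binary concepts. We treat the rank-deficient case, and find that in dimension at least three, full rank is necessary even for recovering the size of the block by minimization.

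Shrestha & Fu (2025) show that sparsity handles unknown dimensions under a variability assumption: every latent event of positive probability that is not determined by the invariant block must have different probabilities in some two domains. That assumption cannot hold in our setting. By Lyapunov's convexity theorem, finitely many densities on the changing block always share an event of probability $1/2$.

Comparing models through likelihood ratios is standard (Hyvärinen et al., 2019), and Yi et al. (2026) use it to describe measurable transitions between equivalent concept models. Measure-preserving maps as a source of non-identifiability go back to Hyvärinen & Pajunen (1999).

**Sufficient Statistics and Volume-Preserving Embeddings.** Barankin & Katz (1959) relate the least dimension of a sufficient statistic, differentiable almost everywhere, to a rank like ours. Their statistic need not extend to a global coordinate system or have an independent complement. These two requirements are the difficulty here, and they change the answer in rank one.

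We build on the deformation method of Moser (1965) and its noncompact version (Greene & Shiohama, 1979). Ozols (1976), Katok (1979) and Schlenk (2001) fill a connected manifold, up to a null set, with one cell. Theorem 4 does this while respecting a foliation. Pelayo & Tang (2016) prove a Moser theorem for noncompact fibre bundles, whereas our level sets need not form a bundle. Moving mass between plaques follows Haefliger (1980). The number two was suggested by the theorem of Palmeira (1978), which reduces foliations of simply connected manifolds by hyperplanes to foliations of the plane.

## 3 THE MINIMAL DIMENSION OF A CONCEPT

### 3.1 GENERATION PROCESS AND MINIMAL FITS

Throughout, *smooth* means $C^\infty$, a *law* is a smooth positive probability density, and an *embedding* is a diffeomorphism onto its image. A *model* generates

$$x=g(z_1,\dots,z_n,z_c),\qquad z_i\sim q_{i,A_i},\qquad z_c\sim q_c. \tag{1}$$

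Here $A_i\in\{0,\dots,K_i-1\}$ is the $i$-th label, the $q_{i,a}$ are laws on $\mathbb R^{d_i}$, and $q_c$ is a law on $\mathbb R^{d_c}$. The blocks are independent given $A$. The generator $g:\mathbb R^N\to\mathbb R^D$ is an embedding, where $N=d_c+\sum_i d_i$. We write $P_A$ for the distribution of $x$.

Any two laws on $\mathbb R^d$ are related by a diffeomorphism (Greene & Shiohama, 1979). We can therefore write $z_i=f_{i,A_i}(\epsilon_i)$ with Gaussian noise $\epsilon_i$ and diffeomorphisms $f_{i,a}$. For $K_i=2$ this is the process in Eqs. (1)–(2) of LIC.

Fix a true model and a set of observed label vectors. A *fit* is a model, written with hats, that has the same $P_A$ for every observed $A$. The *minimal dimension* of concept $i$ is

$$\delta_i=\min\{\hat d_i:\text{ all fits}\}.$$

A fit is *minimal* if it minimizes $\sum_i\hat d_i$. Finally, put

$$L_i=\Big(\log\frac{q_{i,a}}{q_{i,0}}\Big)_{1\le a<K_i},\qquad r_i=\max_z\ \operatorname{rank}DL_i(z)\le\min(d_i,K_i-1).$$

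For a binary label we write $\ell_i$ for the scalar function $L_i$.

### 3.2 DIMENSION COLLAPSE

**Theorem 1 (Minimal dimension).** *Suppose the true model satisfies the following assumptions.*

- *A1 (Background): $d_c\ge1$.*
- *A2 (Closed data manifold): $g(\mathbb R^N)$ is closed in $\mathbb R^D$.*
- *A3 (Tame ratios): Each $L_i$ is nonconstant. It is real analytic, or else the set $\{\operatorname{rank}DL_i=r_i\}$ is connected and has full measure.*
- *A4 (Label variability): For each $i$ and $a\ge1$, two observed label vectors differ only in entry $i$, where they equal $0$ and $a$.*

*Then*

$$r_i\le\delta_i\le\max(r_i,2).$$

*A single fit satisfies all the upper bounds and reproduces $P_A$ for every label vector, observed or not.*

The upper bound for concept $i$ uses only A3 for that concept. The analytic case includes all finite Gaussian mixtures. By Thom's transversality theorem, the other case holds with $r_i=K_i-1$ for a generic smooth $L_i$ when $d_i\ge K_i$. Assumption A2 says that the generator covers the support of the data, and A4 is the variability assumption of LIC.

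Thus $\delta_i=r_i$ whenever $r_i\ge2$, and $\delta_i\le2$ for a binary label. If $d_i\ge3$, the principle returns the true dimension exactly when $r_i=d_i$, which requires at least $d_i+1$ label values.

### 3.3 ONE DIMENSION OR TWO

For a binary concept, let $\Omega_i=\{\nabla\ell_i\ne0\}$. Call the concept *regular* if $\mathcal H^{d_i-1}(\mathbb R^{d_i}\setminus\Omega_i)=0$, where $\mathcal H$ denotes Hausdorff measure. This implies A3. For $d_i\ge2$ it holds whenever the critical points are isolated, which is the generic case. For $d_i=1$ it says that $\ell_i'\neq0$, the property on which the proof in LIC rests. Define, for every $t\in\mathbb R$,

$$V_i(t)=\int_{\Omega_i\cap\{\ell_i=t\}}\frac{q_{i,0}}{|\nabla\ell_i|}\,d\mathcal H^{d_i-1}.$$

By the coarea formula, $V_i$ is a density of $\ell_i(z_i)$ when a regular concept is off.

**Theorem 2 (Criterion for dimension one).** *Assume A1, A2 and A4, and let concept $i$ be binary and regular. Then $\delta_i=1$ if both conditions below hold, and $\delta_i=2$ otherwise.*

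- *C1 (Connected levels): Every nonempty set $\Omega_i\cap\{\ell_i=t\}$ is connected.*
- *C2 (Smooth mass): $V_i$ is finite and smooth on the interval $\ell_i(\Omega_i)$.*

### 3.4 IDENTIFIABILITY OF MINIMAL FITS

Generators are injective, so we can regard true and fitted concepts as functions of the image, defined almost surely.

**Theorem 3 (What a minimal fit recovers).** *Assume A1, A2 and A4, and let all concepts be binary and regular. Every minimal fit has $\hat d_i=\delta_i$ for all $i$. Moreover:*

- *(a) If $\delta_i=1$, then in every minimal fit $\hat z_i$ is an invertible function of the scalar $\ell_i(z_i)$.*
- *(b) If $\delta_i=2$, then for every minimal fit there is a second one whose $i$-th concept is not a function of the $i$-th concept of the first.*

*Consequently, all minimal fits recover $z_i$ up to an invertible map if and only if $d_i=1$.*

The assumption of dimension one in LIC is therefore necessary, even when minimal change is enforced exactly. In case (a) with $d_i\ge2$, all minimal fits agree with each other, but what they recover is the logit of the Bayes classifier.

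### 3.5 A CHART OF FULL MEASURE

**Theorem 4 (Full-measure product chart).** *Let $\Omega\subset\mathbb R^{m+k}$ be open and connected, with $m\ge2$ and $k\ge1$. Let $\mathcal F$ be a smooth foliation of $\Omega$ of codimension $m$, and let $\mu$ be a law on $\Omega$. There are laws $p$ on $\mathbb R^m$ and $\beta$ on $\mathbb R^k$, and an embedding $\varphi:\mathbb R^m\times\mathbb R^k\to\Omega$, such that $\varphi_*(p\otimes\beta)=\mu$ and each slice $\varphi(\{u\}\times\mathbb R^k)$ lies in one leaf.*

The proof joins small transverse discs into a connected transversal that meets every leaf. It then slides all the mass along the leaves into a thin tube around that transversal. The joining step needs $m\ge2$, because a generic curve is then nowhere tangent to the leaves. For $m=1$ the statement is false, by Corollary 1 below. All proofs are in Appendices A–D.

## 4 EXAMPLES

In this section we assume A1, A2 and A4.

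### 4.1 GAUSSIAN CONCEPTS

**Corollary 1.** *Let a binary concept have distinct laws $\mathcal N(m_0,\Sigma_0)$ and $\mathcal N(m_1,\Sigma_1)$. Its minimal dimension is two if $\Sigma_1-\Sigma_0$ has eigenvalues of both signs and $m_1-m_0\in\operatorname{range}(\Sigma_1-\Sigma_0)$. Otherwise it is one.*

### 4.2 THE ROLE OF THE HYPOTHESES

A collapsed generator may omit a closed set of images of probability zero. LIC permits this, since it asks only for a diffeomorphism onto the image. The next result shows that this freedom is needed, and that A3 cannot be dropped.

**Proposition 1.** *(a) If $\ell_i$ has a nondegenerate critical point, every fit with $\hat g(\mathbb R^N)=g(\mathbb R^N)$ has $\hat d_i\ge d_i$. (b) For each $d$, there is a smooth binary concept with $\delta_i=d_i=d$.*

Requiring surjectivity does not make the dimension learnable, because the obstruction in (a) disappears under an arbitrarily small error.

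**Proposition 2.** *For any model, any concept $i$ with $d_i\ge2$, and any $\varepsilon>0$, there is a model in which concept $i$ has dimension one and every $P_A$ changes by less than $\varepsilon$ in total variation. The other concepts and the image of the generator are unchanged.*

Consider a population objective that adds a positive multiple of $\sum_i\hat d_i$ to a divergence continuous in total variation, such as Jensen–Shannon. By Proposition 2, no model with a concept of dimension two or more minimizes it.

## 5 LIMITATIONS, DISCUSSION, AND CONCLUSION

Our results have three limitations. 1) They concern population distributions and unrestricted smooth generators. A network of limited capacity may keep more coordinates. 2) The lower bounds concern independent blocks and $C^\infty$ fits. LIC also allows $C^2$ maps, and its implemented mask lets the selected coordinates depend on the unselected ones. Our upper bounds hold in these larger classes, but the minimum there could be smaller still. 3) For an analytic, non-Gaussian binary concept whose critical set contains a hypersurface, we prove $\delta_i\in\{1,2\}$ without deciding which.

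We have shown that the dimension selected by the minimal change principle is set by the rank of the label's likelihood ratios, with at most one extra coordinate in rank one. With binary labels it cannot distinguish a concept with three degrees of freedom from one with twenty. Recovering such concepts requires further information, such as labels with more values or restrictions on the generator.

## A PROOF OF THEOREM 4

We identify densities with measures, so that pullbacks include the Jacobian. A *flow box* is an open set with coordinates $(u,v)\in\mathbb R^m\times\mathbb R^k$ in which $\mathcal F$ is given by the *plaques* $\{u=\text{const}\}$. Besides transversality and tubular neighbourhoods, we use two known facts.

**(P)** If two smooth, compactly supported, signed densities in a flow box have the same $u$-marginal, their difference is the divergence of a smooth field that is tangent to the plaques and compactly supported in the box. This is the compactly supported Poincaré lemma with parameters.

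**(Cell)** Every connected smooth $m$-manifold has an open subset that is diffeomorphic to $\mathbb R^m$ and has null complement (Schlenk, 2001, Corollary 5 and the proof of Theorem 1).

We first adapt Moser's method to a density that may vanish.

**Lemma 1.** *Let $(E_j)_{j\ge1}$ be a locally finite family of compact subsets of $\Omega$. Let $\mu_j,\nu_j\ge0$ be smooth densities and $X_j$ smooth fields tangent to $\mathcal F$, all supported in $E_j$, with $\operatorname{div}X_j=\nu_j-\mu_j$. Put $\mu=\sum\mu_j$ and $\nu=\sum\nu_j$, and suppose $\mu>0$. Then there is an embedding $\psi:\{\nu>0\}\to\Omega$ that keeps each point in its leaf and satisfies $\psi^*\mu=\nu$.*

*Proof.* By local finiteness, we can split the indices into consecutive finite blocks so that sets $E_j$ from distinct nonadjacent blocks are disjoint. Let $c(j)\in\{0,1\}$ be the parity of the block of $j$.

Choose smooth nondecreasing functions $\tau_0,\tau_1$ that vanish for $t\le0$, are positive for $t>0$, and equal $1$ for $t\ge1$. Require $\tau_c$ to be constant on $[2^{-s-1},2^{-s}]$ whenever $s\not\equiv c\pmod 2$. Define

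$$\rho_t=\sum_j\big[(1-\tau_{c(j)}(t))\nu_j+\tau_{c(j)}(t)\mu_j\big],\qquad J_t=\sum_j\tau_{c(j)}'(t)X_j.$$

Then $\rho_0=\nu$, $\rho_1=\mu$ and $\partial_t\rho_t+\operatorname{div}J_t=0$. Also $\rho_t\ge\min(\tau_0,\tau_1)\,\mu>0$ for $t>0$.

The field $J_t/\rho_t$ is smooth wherever $\rho_t>0$. Its trajectory from a point with $\nu>0$ therefore exists for a short time. After that time only finitely many dyadic intervals remain. On each of them only blocks of one parity are active, so the field is supported in a locally finite union of disjoint compact sets, and no trajectory escapes.

Hence the time-one map $\psi$ is defined on $\{\nu>0\}$. As a flow map it is an injective local diffeomorphism, and it moves points along leaves. The continuity equation gives $\psi^*\rho_1=\rho_0$. ∎

*Proof of Theorem 4.*

**Step 1: disjoint transverse discs.** We construct a locally finite family of relatively compact flow boxes $W_j$, repetitions allowed, together with:

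- pairwise disjoint discs $\Delta_j=D_j\times\{v_j\}\subset W_j$, where $D_j\subset\mathbb R^m$ is a closed ball;
- a partition of unity $(\theta_j)$ on $\Omega$, with $\theta_j$ compactly supported in $\operatorname{int}D_j\times\mathbb R^k\subset W_j$.

Start with a locally finite cover by relatively compact flow boxes and a subordinate partition of unity with compact supports. Treat one box $W$, with its function $\theta$, at a time. The finitely many discs chosen earlier are compact and transverse to $\mathcal F$, so they meet each plaque of $W$ in a countable set. Since $k\ge1$, each $u$ is the centre of a closed ball $D$ such that some $D\times\{v\}$ misses them. The interiors of finitely many such balls cover the projection of $\operatorname{supp}\theta$. Move their heights $v$ slightly to make them distinct, and split $\theta$ by a partition of unity in $u$.

**Step 2: joining the discs.** Choose a connected open neighbourhood $N_j\subset W_j$ of $\Delta_j$ that misses the other discs and has $N_j\setminus\Delta_j$ connected. A product of a slightly larger ball with a small ball will do.

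Consider in turn each pair $j<j'$ with $W_j\cap W_{j'}\ne\emptyset$. Let $O$ be the union of $W_j$, $W_{j'}$ and the finitely many $N_l$ for which $\Delta_l$ meets $W_j\cup W_{j'}$. This set is connected. It stays connected when these discs are removed one at a time, because each $N_l\setminus\Delta_l$ is connected.

Join $\partial\Delta_j$ to $\partial\Delta_{j'}$ by a smooth path in $O$ whose interior misses all discs. Use endpoints that have not been used before. Near its first endpoint let the path run radially outward in $\mathbb R^m\times\{v_j\}$, and similarly near the second.

The condition that the velocity lie in $T\mathcal F$ has codimension $m\ge2$ in the space of 1-jets, and the ambient dimension is at least three. By Thom transversality, a small perturbation away from the endpoints makes the path an embedded arc that is nowhere tangent to $\mathcal F$ and misses all earlier arcs.

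Let $S$ be the union of all discs and arcs. Each arc lies in the union of the boxes that meet $W_j\cup W_{j'}$, so the arcs form a locally finite family and $S$ is closed in $\Omega$. Since $\Omega$ is connected, so is $S$.

Every point of $S$ has a flow box in which $S\subset\{v=0\}$. At points of the discs this holds by construction. Near an interior point of an arc, some coordinate of $u$ is a parameter for the arc. The arc then lies in a graph $v=F(u)$, and we replace $v$ by $v-F(u)$.

**Step 3: a transversal containing $S$.** In each of these boxes take the field $\sum_l v_l\,\partial/\partial v_l$. It vanishes on $S$, and its derivative along the leaves is the identity there. Patch these fields, and the zero field on $\Omega\setminus S$, by a partition of unity. The resulting section $\sigma$ of $T\mathcal F$ has the same two properties.

Let $T$ be the set of zeros of $\sigma$ at which its derivative along the leaf is invertible. By the implicit function theorem, $T$ is an embedded $m$-manifold transverse to $\mathcal F$. It contains $S$, and the interior of each $\Delta_j$ is open in $T$.

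Choose smooth densities $b_j\ge0$ on $T$, compactly supported in $T\cap W_j$ and positive on the compact set $S\cap\operatorname{supp}\theta_j$. Take each to be a finite sum of bumps with connected positivity sets centred on $S$. Then $B=\bigcup_j\{b_j>0\}$ is a connected open subset of $T$ that contains $S$.

**Step 4: a tube.** Let $\mathcal E=T\mathcal F|_T$, with the Euclidean metric. The exponential map of the leaves embeds a neighbourhood of the zero section of $\mathcal E$ in $\Omega$. After rescaling the fibres by a small positive smooth function on $T$, we obtain an embedding

$$\iota:\{e\in\mathcal E:|e|<2\}\to\Omega$$

that sends each fibre into a leaf. By local finiteness, we may require the tube over $\Delta_j\cup\operatorname{supp}b_j$ to lie in $W_j$ for every $j$.

Fix a smooth radial probability density $\beta$ on $\mathbb R^k$ that is positive exactly on the open unit ball. For a density $b$ on $T$, let $\tilde b$ be the image under $\iota$ of the measure with marginal $b$ and fibre distribution $\beta$. If $b$ is smooth and compactly supported, so is $\tilde b$, as a density on $\Omega$.

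**Step 5: moving the mass.** Multiply each $b_j$ by a positive constant so that $\tilde b_j\le2^{-j-1}\mu$, and put $\kappa=\sum\tilde b_j\le\mu/2$. Let $a_j$ be the $u$-marginal of $\theta_j(\mu-\kappa)$ in $W_j$, viewed as a compactly supported density on $\operatorname{int}\Delta_j\subset T$. Set

$$\mu_j=\tilde b_j+\theta_j(\mu-\kappa),\qquad \nu_j=\tilde b_j+\tilde a_j.$$

Both are compactly supported in $W_j$. They have the same $u$-marginal, because the tube fibre over a point of $\Delta_j$ lies in the plaque of that point. So (P) supplies the fields required by Lemma 1.

We have $\sum\mu_j=\mu$ and $\nu=\sum\nu_j=\tilde p$, where $p=\sum(a_j+b_j)$. The density $p$ is smooth and has mass one. It is positive exactly on $B$, since $\operatorname{supp}a_j\subset S\subset B$. Thus $\{\nu>0\}$ is the image of the open unit ball bundle over $B$. Lemma 1 gives an embedding $\psi$ of this set with $\psi^*\mu=\nu$. Both measures have mass one, so $\psi_*\nu=\mu$.

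By (Cell), we may restrict $B$ to a copy of $\mathbb R^m$ without losing mass. Over it, $\mathcal E$ has an orthonormal frame, in which $\iota^*\nu=p\otimes\beta$. Identify the open unit ball with $\mathbb R^k$ and take $\varphi=\psi\circ\iota$. ∎

## B PROOF OF THEOREM 1

**Lemma 2.** *Under A2 and A4, every fit has total latent dimension $N$. The map $h=g^{-1}\circ\hat g$ embeds $\mathbb R^N$ as an open set of full measure, and its $i$-th block $h_i$ satisfies*

$$L_i(h_i(\hat z))=\hat L_i(\hat z_i). \tag{2}$$

*Proof.* For an observed $A$, the support of $P_A$ is $g(\mathbb R^N)$ by A2, and it contains the image of $\hat g$. So $h$ is a well-defined injective immersion. Its image has full measure, so the latent dimensions agree and the image is open. The latent densities satisfy $\hat q_A=(q_A\circ h)\,|\det Dh|$, everywhere by continuity. Dividing these identities for the pairs in A4 gives (2). ∎

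We use the standard fact that a closed $\mathcal H^{d-1}$-null set does not disconnect a connected open subset of $\mathbb R^d$.

**Lemma 3.** *Let $L$ on $\mathbb R^d$ satisfy A3 with rank $r$, and suppose $m=\max(r,2)<d$. Some connected open set of full measure carries a smooth foliation of codimension $m$ on whose leaves $L$ is constant.*

*Proof.* We first find such a foliation of codimension $r$. In the second case of A3, take $\ker DL$ on the set of maximal rank.

In the analytic case, choose $r$ components of $L$ whose differentials have wedge product $\omega\not\equiv0$. On the dense set $\{\omega\ne0\}$ we have $\ker\omega=\ker DL$. Let $\Omega$ be the largest open set to which this plane field extends smoothly. By continuity, the extension is involutive and lies in $\ker DL$.

Let $f\not\equiv0$ be a coefficient of $\omega$. It vanishes to finite order at each point. Every zero of $\omega$ therefore lies on one of the countably many analytic hypersurfaces $\{\partial^\alpha f=0,\ \nabla\partial^\alpha f\ne0\}$. Cover each by countably many analytic coordinate boxes in which it is $\{t=0\}$. In such a box, $\omega=t^e\omega'$ with $\omega'$ analytic and not identically zero on $\{t=0\}$. The plane field extends as $\ker\omega'$ wherever $\omega'\neq0$, and the zeros of $\omega'$ in $\{t=0\}$ are $\mathcal H^{d-1}$-null. Hence the complement of $\Omega$ is $\mathcal H^{d-1}$-null, so $\Omega$ is connected and has full measure.

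This finishes the proof if $r\ge2$. If $r=1$, call the foliation $\mathcal F_1$. Project a constant vector $c\in\mathbb R^d$ orthogonally to $T\mathcal F_1$. This family of sections is onto each fibre as $c$ varies, so for almost every $c$ the section is transverse to zero. Its zero set is then a closed submanifold of codimension $d-1\ge2$. Remove it. On the remaining connected set, the level sets of $\langle c,\cdot\rangle$ within the leaves of $\mathcal F_1$ form a foliation of codimension two. ∎

*Proof of Theorem 1.* The image of $h$ is dense, so it meets the open set on which $DL_i$ has rank $r_i$. Differentiating (2) there gives $r_i\le\hat d_i$.

If $d_i\le\max(r_i,2)$, leave concept $i$ unchanged. Otherwise apply Theorem 4 to the foliation of Lemma 3, with $\mu=q_{i,0}$. Then $L_i(\varphi(u,v))=\Lambda(u)$ for a smooth map $\Lambda$. Since $q_{i,a}=e^{(L_i)_a}q_{i,0}$, we get

$$\varphi_*\big((e^{\Lambda_a}p)\otimes\beta\big)=q_{i,a}\quad\text{for every }a,\text{ with }\Lambda_0=0. \tag{3}$$

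In particular each $e^{\Lambda_a}p$ is a law. Substitute $z_i=\varphi(u,v)$ in the generator, take $u$ as the new concept, and append $v$ to $z_c$. The generator remains an embedding, the blocks remain independent, and no $P_A$ changes. Repeat for each $i$. ∎

## C PROOF OF THEOREM 2

For a submersion $\pi:Y\to I$ onto an open interval and a density $\alpha$ on $Y$, let $\pi_*\alpha(t)$ be the coarea integral over the fibre at $t$. Call a set *proper* if its part over each compact interval is compact. If $\alpha$ is smooth with proper support, then $\pi_*\alpha$ is smooth. If $\alpha\ge0$ is smooth, then $\pi_*\alpha$ is a supremum of such functions, so it is lower semicontinuous.

**Lemma 4.** *Let $Y\subset\mathbb R^{1+k}$ be open, with $k\ge2$, and let $\pi:Y\to I$ be a surjective submersion with connected fibres. Let $\mu$ be a law on $Y$ for which $V=\pi_*\mu$ is finite and smooth. Let $B\subset\mathbb R^k$ be an open ball of volume one. There is an embedding $\varphi:I\times B\to Y$ with $\pi\varphi(t,v)=t$ that carries $V(t)\,dt\,dv$ to $\mu$.*

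*Proof.* **Step 1: a tube.** Local sections of $\pi$ can be spliced at any $t_0$ where two of them are defined. Since the fibre is connected, a compactly supported vertical flow takes the value of the first section at $t_0$ to that of the second. Apply this flow gradually to the first section just before $t_0$, and then interpolate between the two in a flow box. This gives a global section, and a tubular neighbourhood gives an embedding $\iota:I\times\mathbb R^k\to Y$ over $I$.

On the tube put $\omega=V(t)\,dt\,dv$. Exhaust $B$ by increasing concentric closed balls $B_s$. Let $E_s=\iota(I\times B_s)$ for $s\ge1$, and $E_0=\emptyset$. These sets are proper, hence closed in $Y$.

**Step 2: densities.** Starting with $\mu_0=\mu$, we construct laws $\mu_s$ with $\pi_*\mu_s=V$ and $\mu_s=\omega$ near $E_s$.

Given $\mu_s$, choose $\chi\in C_c^\infty(B)$ with values in $[0,1]$ and equal to $1$ near $B_{s+1}$. Regard it as a function on $Y$ that vanishes off the tube, and put $\gamma=1-\int\chi\,dv>0$. There is a smooth, properly supported $\eta:Y\to[0,1]$ that equals $1$ on $\iota(I\times\bar B)$ and satisfies

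$$\pi_*((1-\eta)\mu_s)<\gamma V.$$

Indeed, a large compactly supported cutoff works at any given $t_0$. It also works nearby, since $V-\pi_*(\eta\mu_s)$ is continuous. A partition of unity on $I$ combines these cutoffs. Now define

$$\mu_{s+1}=\chi\omega+c(\pi)(\eta-\chi)\mu_s+(1-\eta)\mu_s,\qquad c=\frac{\gamma V-\pi_*((1-\eta)\mu_s)}{\pi_*((\eta-\chi)\mu_s)}.$$

The function $c$ is smooth and positive. Hence $\mu_{s+1}$ is smooth and positive, has fibre integral $V$, and equals $\omega$ near $E_{s+1}$. The difference $\alpha=\mu_s-\mu_{s+1}$ is properly supported in $Y\setminus E_s$, and $\pi_*\alpha=0$.

**Step 3: transport.** We claim that $\alpha=\operatorname{div}X$ for a vertical field $X$ properly supported in $Y\setminus E_s$. The fibres of $Y\setminus E_s$ are connected, because removing a smooth closed ball does not disconnect a manifold of dimension $k\ge2$.

Fix $t_0$. Cover the support of $\alpha$ over $t_0$ by finitely many flow boxes in $Y\setminus E_s$ whose plaques at $t_0$ have connected union. Over a small interval $J\ni t_0$ these boxes still cover the support, and any two that overlap at $t_0$ contain a common smaller box over $J$.

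For $\zeta\in C_c^\infty(J)$, split $\zeta(\pi)\alpha$ among the boxes. Using (P), move the pieces through the overlaps, along a spanning tree, into a single box. Each move changes the sum by the divergence of a compactly supported vertical field. The final density has marginal zero, so by (P) it is also such a divergence. Summing over a locally finite partition of unity on $I$ proves the claim.

The field $X/(\mu_s-\tau\alpha)$, for $0\le\tau\le1$, has compact support in each fibre, and its flow carries $\mu_s$ to $\mu_{s+1}$. Let $\Phi_s$ be the inverse of its time-one map. Then $\Phi_s$ preserves the fibres, fixes $E_s$ pointwise, and satisfies $\Phi_s^*\mu_s=\mu_{s+1}$.

The maps $\Phi_0\circ\dots\circ\Phi_s$ stabilize on each $E_l$. Their limit $\Phi$ is an injective local diffeomorphism on $\iota(I\times B)$ with $\Phi^*\mu=\omega$. Since $\omega$ has mass one there, $\varphi=\Phi\circ\iota$ is the required map. ∎

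*Proof of Theorem 2.* We drop the index $i$ from $\ell$, $\Omega$, $V$ and $d$. Regularity makes $\Omega$ connected and of full measure, so $1\le\delta_i\le2$ by the proof of Theorem 1.

*Sufficiency.* If $d=1$ there is nothing to prove. Otherwise, apply Lemma 4 to $Y=\Omega\times\mathbb R^{d_c}$, with $\pi=\ell$ and $\mu=q_{i,0}\otimes q_c$. The fibres are connected by C1 and have dimension $d+d_c-1\ge2$. The fibre integral is $V$, which is smooth by C2. As in (3), replace $(z_i,z_c)$ by $(t,v)$. The new concept $t$ has laws $V(t)$ and $e^tV(t)$, and $v$ is the new background. Identifying $I$ and $B$ with Euclidean spaces gives a fit with $\hat d_i=1$.

*Necessity.* Let a fit have $\hat d_i=1$. Suppose $\hat\ell_i'(u)=0$ for some $u$. By (2), the hypersurface $h(\{\hat z_i=u\})$ lies in $(\mathbb R^d\setminus\Omega)\times\mathbb R^{N-d}$. Its projection to $\mathbb R^d$ has rank at least $d-1$, so the critical set has positive $\mathcal H^{d-1}$-measure. This contradicts regularity.

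Hence $\hat\ell_i$ is a diffeomorphism onto an open interval $J$. The image $U$ of $h$ lies in $Y=\Omega\times\mathbb R^{N-d}$. For $t\in J$, let $Y_t=Y\cap\{\ell=t\}$. The set $U\cap Y_t$ is the image of a hyperplane, so it is connected.

Fix an observed $A$ with $A_i=0$. The fibre integral of the true latent density over $Y_t$ is $V(t)$. By change of variables, its fibre integral over $U\cap Y_t$ is $\rho(t)$, the smooth density of $\hat\ell_i(\hat z_i)$ on $J$. Thus $V\ge\rho$ on $J$.

Both $V$ and $\rho\mathbf 1_J$ are densities of the same random variable, so they agree almost everywhere. Lower semicontinuity of $V$ and continuity of $\rho$ now give $V=\rho$ everywhere on $J$.

The function $V$ is positive on the open set $\ell(\Omega)\supset J$, and vanishes almost everywhere outside the interval $J$. Hence $\ell(\Omega)=J$, which proves C2. Finally, $V(t)=\rho(t)<\infty$ means that the connected set $U\cap Y_t$ has full measure in $Y_t$, so it is dense there. Therefore $Y_t$ is connected, which proves C1. ∎

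## D REMAINING PROOFS

*Proof of Theorem 3.* The replacements in Appendices B and C change one concept and the background, and they do not use A2. Applying them in succession gives a fit with $\hat d_i=\delta_i$ for all $i$. Every minimal fit therefore has these dimensions, and $\hat d_c\ge d_c\ge1$.

(a) The necessity proof above shows that $\hat\ell_i$ is invertible, and (2) gives $\hat z_i=\hat\ell_i^{-1}(\ell_i(z_i))$.

(b) Write $u=\hat z_i\in\mathbb R^2$, $w=\hat z_c$ and $\rho=\hat q_{i,0}(u)\hat q_c(w)$. Pick a point $(u^0,w^0)$ with $\nabla\hat\ell_i(u^0)\ne0$, and a smooth compactly supported $H(u,w)$ with $\partial_{w_1}H\ne0$ there. Let

$$X=\rho^{-1}\,\nabla\hat\ell_i\times\nabla H,$$

with gradients and cross product taken in $(u_1,u_2,w_1)$. Then $\operatorname{div}(\rho X)=0$ and $X\cdot\nabla\hat\ell_i=0$. The flow $\Psi_\tau$ of $X$ therefore preserves the latent law for every label vector, and $\hat g\circ\Psi_\tau^{-1}$ defines another minimal fit.

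The $i$-th concept of this fit is $u\circ\Psi_\tau$. For small $\tau\ne0$, it differs from $u^0$ at $(u^0,w^0)$, and equals $u^0$ at $(u^0,w)$ for large $|w|$. Being continuous, it cannot agree almost everywhere with a function of $u$ alone.

For the last assertion, if $d_i=1$ then $\ell_i$ is invertible, and (a) recovers $z_i$. If $d_i\ge2$ and $\delta_i=1$, then the conditional distributions of $z_i$ given $\ell_i(z_i)$ have no atoms, so $z_i$ is not a function of $\hat z_i$. If $\delta_i=2$, the two fits in (b) cannot both recover $z_i$. ∎

*Proof of Corollary 1.* The stated condition is affine invariant. We may assume that the laws are $q_0=\mathcal N(0,I)$ and $\mathcal N(b,\operatorname{diag}(\sigma_j^2))$, in coordinates $y$. Move all coordinates with $\sigma_j=1$ and $b_j=0$ into the background. If one coordinate remains, the minimal dimension is one. Suppose that $d\ge2$ remain.

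If some $\sigma_j=1$, then $b_j\neq0$. This is exactly the case in which the range condition fails. Here $\ell=b_jy_j+Q$, where $Q$ does not involve $y_j$. There are no critical points, the level sets are graphs, and $V$ is the convolution of a Gaussian density with a probability measure. So C1 and C2 hold.

Otherwise $\ell(y)=t_0+Q(y-y_0)$, where $Q$ is a nondegenerate quadratic form with the signs of $\sigma_j^2-1$. The concept is regular. If $Q$ is definite, the level sets in $\Omega$ are ellipsoids and $\ell:\Omega\to\ell(\Omega)$ is proper. Again C1 and C2 hold.

If $Q$ is indefinite, then $\ell(\Omega)=\mathbb R$. Take a smooth compactly supported cutoff $\chi$ equal to $1$ near $y_0$, and write $V=V'+V''$ for the contributions of $\chi q_0$ and $(1-\chi)q_0$. The Fourier transform of $V''$ is $\int e^{\mathrm i\xi\ell}(1-\chi)q_0$. It decays faster than any power of $|\xi|$ by repeated integration by parts, since the amplitude is a Schwartz function and $|\nabla\ell|$ is bounded below on its support. So $V''$ agrees almost everywhere with a smooth function.

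If $V$ were smooth, $V'$ would then agree almost everywhere with a smooth function of compact support. But by stationary phase, its Fourier transform has modulus asymptotic to $C|\xi|^{-d/2}$ with $C>0$. Hence C2 fails, and the minimal dimension is two. ∎

*Proof of Proposition 1.* The rank of the Hessian at a critical point is invariant under local diffeomorphisms. By (2), if the image of $h$ contains a point over a nondegenerate critical point of $\ell_i$, then $\hat d_i\ge d_i$. This proves (a).

For (b), take a compact nowhere dense set $C\subset\mathbb R^d$ of positive measure. Choose disjoint closed balls outside $C$ whose centres accumulate at every point of $C$. On each ball place a bump with a nondegenerate maximum at the centre, with heights decreasing fast enough that the sum is smooth and bounded. Let $q_{i,0}$ be Gaussian, and let $\ell_i$ be this sum plus a normalizing constant. For any fit, the image of $h$ has full measure, so it meets $C\times\mathbb R^{N-d}$. Being open, it contains a point over one of the centres. Hence $\hat d_i\ge d$. ∎

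*Proof of Proposition 2.* We use the theorem of Brenier & Gangbo (2003) that, for $d\ge2$, every measure-preserving map of the unit cube is an $L^1$ limit of smooth volume-preserving diffeomorphisms of the cube.

By Greene & Shiohama (1979), we may assume that $q_{i,0}$ is uniform on $(0,1)^{d_i}$. Divide the cube into $M$ equal cells, so small that each $q_{i,a}$ is within $\varepsilon/3$ in $L^1$ of its cellwise average. Let $F$ map the $j$-th cell affinely onto the slab $\{(j-1)/M<y_1<j/M\}$. Then $F$ preserves measure, and each cellwise average is a step density composed with the first coordinate $F_1$.

Approximate these step densities within $\varepsilon/3$ in $L^1$ by smooth positive probability densities $p_a$ on $[0,1]$. If a volume-preserving diffeomorphism $\tilde F$ is close enough to $F$ in $L^1$, then $\|q_{i,a}-p_a\circ\tilde F_1\|_1<\varepsilon$ for all $a$, because the $p_a$ are Lipschitz. Substitute $z_i=\tilde F^{-1}(u,v)$, with $u\sim p_{A_i}$ and $v$ uniform, and append $v$ to the background. ∎
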